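# On the Worst-Case Rate of Single-Layer Model Compression: $K^{-4/3}$ for Pruning, $K^{-1}$ for Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-BCD is a block coordinate descent method that trains a neural network under a pruning or a low-rank constraint. Its known guarantee is the same for both: within $K$ iterations it finds a point whose squared subgradient norm is $O(1/K)$. We determine how far this rate can be improved for a single layer with a convex loss. The bounds are uniform in the dimension and concern runs with bounded data norm, diameter and objective decrease. For low-rank compression no improvement is possible, even with rank one and identity inputs. For pruning to $\beta\ge6$ weights, the worst-case rate is $\Theta(\min\{K^{-1},\beta^{2/3}K^{-4/3}\})$. For fixed $\beta$, this lies strictly between the usual nonconvex and convex rates. Both lower bounds hold for all positive hyperparameters. They use the summed squared loss, a chosen initialization, and instances whose size grows with $K$. The same arguments show that fixed-step iterative hard thresholding on smooth convex functions, under the same normalization, needs $\Theta(\min\{\varepsilon^{-2},\sqrt\beta\,\varepsilon^{-3/2}\})$ iterations in the worst case to reach an $\varepsilon$-stationary point.

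## 1 Introduction

Weight pruning and low-rank approximation are two standard ways to reduce the size of a neural network. Either can be imposed during training by keeping a dense and a compressed copy of the weights and penalizing their difference (Carreira-Perpiñán, 2017). Li et al. (2023) combined this device with the variable splitting of Zeng et al. (2019). Their algorithm, NN-BCD, handles both kinds of compression. Under coercivity they prove convergence to a critical point, with an average squared subgradient norm of $O(1/K)$ over $K$ iterations.

The average cannot decay faster, because its first term already has order $1/K$. The useful consequence is that *some* iterate has squared subgradient norm $O(1/K)$, and we ask whether this is sharp. We study one layer with a convex loss, where compression is the only source of nonconvexity. This case is also of independent use, since large models are often pruned layer by layer through least squares (Frantar and Alistarh, 2023).

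**Research Gaps.** Without compression, the one-layer problem is convex and the rate is $O(K^{-2})$. With compression, the best bound we know that is uniform in the data is $O(K^{-1})$. Its proof does not distinguish sparsity from low rank. The standard lower bounds for nonconvex optimization do not settle the question, because they use specially designed objectives. Here the objective may be a convex quadratic and the constraint set is prescribed. To our knowledge, the same gap is open for iterative hard thresholding (IHT).

We close this gap up to constant factors. Our **main contributions**, for one layer with a convex loss and normalized runs, are the following.

- We improve the rate for pruning to $O(\beta^{2/3}K^{-4/3})$, where $\beta$ is the number of retained weights. Elastic-net regularization is allowed. No restricted isometry, strong convexity or bound on the dimension is needed (Theorem 4).
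- We show that $K^{-1}$ is attained under a rank constraint (Theorem 5). The rate of Li et al. therefore cannot be improved for their framework as a whole in this normalization.
- We construct least-squares instances on which pruning has rate $\min\{K^{-1},\beta^{2/3}K^{-4/3}\}$, for all $\beta\ge6$, all $K$ and all hyperparameters (Theorem 6). Both exponents in the improved bound are thus optimal.
- We obtain the same matching bounds for fixed-step IHT (Corollary 7).

Section 2 fixes notation and reviews earlier work. Section 3 states the results, and Section 4 gives the two examples. Section 5 concludes. The proofs are in the appendix.

## 2 Notation and Research Background

### 2.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, also for tuples of matrices. The spectral norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise. We write $\iota_{\mathcal C}$ for the indicator function of a set $\mathcal C$ and $\partial$ for the limiting subdifferential. The map $H_\beta$ keeps $\beta$ entries of largest modulus, with ties broken arbitrarily. The letter $C$ denotes positive constants that depend only on the hyperparameters $\kappa,\gamma,\rho,\tau,\alpha$ introduced below.

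### 2.2 Rates for Block Coordinate Descent

The analyses of Zeng et al. (2019) and Li et al. (2023) follow the Kurdyka–Łojasiewicz (KŁ) method of Attouch et al. (2013). Xu et al. (2022) express local rates through the KŁ exponent. Josz and Ouyang (2026) and Elhishi et al. (2026) compute this exponent for factorization models. Such rates apply near the limit, with constants that depend on the instance.

For general smooth nonconvex functions, gradient descent can need essentially $\varepsilon^{-2}$ steps (Cartis et al., 2010), and no first-order method does better in high dimension (Carmon et al., 2020). For convex functions, block methods satisfy a quadratic recursion for the objective gap (Beck and Tetruashvili, 2013). A small gap can then be converted into a small gradient (Nesterov, 2012). Our upper bound uses both of these ideas. Our low-rank example exploits the familiar slowness of the power method without a spectral gap (see Kuczyński and Woźniakowski, 1992).

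### 2.3 Hard Thresholding

Linear rates for IHT are known under restricted isometry or restricted strong convexity (Blumensath and Davies, 2009; Jain et al., 2014). The lower bounds of Liu and Barber (2018) and Axiotis and Sviridenko (2022) concern the quality of its fixed points. For general smooth objectives, the sufficient decrease inequality of Beck and Eldar (2013) gives $O(\varepsilon^{-2})$ iterations to reach stationarity.

The closest precedent for our upper bound is Lu (2014), who also divides a run at its support changes. He treats an $\ell_0$ *penalty*, which keeps nonzero entries away from zero and so makes each support change pay a fixed amount. A cardinality *constraint* gives no such payment. We replace it by an $\ell_\infty$–$\ell_1$ estimate of the kind used for greedy selection by Shalev-Shwartz et al. (2010). Our pruning example is a chain of gadgets that trigger one another, a design familiar from lower bounds for $k$-means (Vattani, 2011).

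## 3 Methodology

### 3.1 Problem Formulation

Let $X\in\mathbb R^{n_0\times n}$ hold the inputs. Let $W,Z\in\mathbb R^{n_1\times n_0}$ be the dense and the compressed weights; Li et al. write $W^{MC}$ for $Z$. For one layer, their objective in $\mathcal P=(V,U,W,Z)$ is

$$
\mathcal L(\mathcal P)=F(V)+\frac\gamma2\|V-U\|^2+\frac\rho2\|U-WX\|^2+\frac\tau2\|W-Z\|^2+r(Z)+\iota_{\mathcal C}(Z).\tag{1}
$$

Throughout, the loss $F$ is proper, lower semicontinuous, convex and nonnegative, and $\|X\|_{\rm op}\le1$. The regularizer is $r(Z)=\lambda_1\|Z\|_1+\frac\lambda2\|Z\|^2$ with $\lambda_1,\lambda\ge0$.

*Pruning* means $\mathcal C=\{\|Z\|_0\le\beta\}$. This is the closure of the constraint $\|Z\|_0=\beta$ used by Li et al., and our example satisfies their equality at every iterate. *Low-rank compression* means $\mathcal C=\{\operatorname{rank}Z\le\varrho\}$, which is a tensor train format with two cores.

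A *least-squares layer* has $F(V)=\frac\kappa2\|V-Y\|^2$ and $\lambda_1=0$. We keep $\kappa$ fixed as $n$ grows, so the loss is a sum over samples, like the first two penalties. The averaged squared loss gives the same iterates after $\gamma,\rho,\tau,\lambda$ and the parameter $\alpha$ below are multiplied by $2/(\kappa n)$. If $\lambda>0$, both $r$ and $\mathcal L$ are coercive, as the theorem of Li et al. requires.

### 3.2 The NN-BCD Algorithm

Fix $\alpha>0$ and a point $\mathcal P^0$ with $\mathcal L(\mathcal P^0)<\infty$. Iteration $k$ minimizes (1) exactly over $V$, $U$, $W$ and $Z$, in that order. The term $\frac\alpha2\|V-V^{k-1}\|^2$ is added in the first subproblem, and $\frac\alpha2\|Z-Z^{k-1}\|^2$ in the last. Define

$$
G_K=\min_{1\le k\le K}\operatorname{dist}\big(0,\partial\mathcal L(\mathcal P^k)\big)^2,\qquad
\Delta=\mathcal L(\mathcal P^0)-\lim_k\mathcal L(\mathcal P^k),\qquad
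D=\sup_{k,l}\|\mathcal P^k-\mathcal P^l\|.
$$

A run is *normalized* if $\Delta\le1$ and $D\le1$. The point $\mathcal P^0$ is *balanced* if $(V^0,U^0,W^0)$ minimizes $\mathcal L$ for the given $Z^0$.

In our examples the auxiliary variables can be eliminated. What remains is a projected gradient method with fading memory.

**Lemma 1 (Elimination).** *Consider a least-squares layer with $X^\top X=\sigma^2I$, $0<\sigma\le1$, and balanced $\mathcal P^0$. Put $Z^k=Z^0$ for $k<0$, and*

$$
R^k=Z^kX-Y,\qquad \chi=\Big(\frac1\kappa+\frac1\gamma+\frac1\rho+\frac{\sigma^2}\tau\Big)^{-1},\qquad \eta_0=\frac{\tau\rho}{(\tau+\alpha)(\tau+\rho\sigma^2)}.
$$

*(a) There are numbers $0\le p_j\le\vartheta^j$, with $\vartheta<1$ independent of $\sigma$, such that $Z^{k+1}$ is a projection onto $\mathcal C$ of*

$$
\frac{\tau+\alpha}{\tau+\alpha+\lambda}\Big[Z^k-\eta_0\Big(R^k-\sum_{j\ge1}p_jR^{k-j}\Big)X^\top\Big].\tag{2}
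$$

*They satisfy $\eta_0(1-\sum_jp_j)=\chi/(\tau+\alpha)$.*

*(b) For $Z\in\mathcal C$, $\min_{V,U,W}\mathcal L=\frac\chi2\|ZX-Y\|^2+r(Z)$. Moreover, $D\le C\sup_k\|Z^k-Z^0\|$ and $\|\mathcal P^0\|\le C(\|Z^0\|+\|Y\|)$.*

*(c) If $\mathcal C$ is a smooth manifold near $Z^k$ and $\Pi$ is the projection onto its tangent space, then*

$$
\|\Pi(\chi R^kX^\top+\lambda Z^k)\|\le C\operatorname{dist}(0,\partial\mathcal L(\mathcal P^k)).
$$

### 3.3 Convergence Analysis

Let $\delta_k=\|\mathcal P^k-\mathcal P^{k-1}\|$. The next lemma is the one-layer case of the two basic estimates of Li et al.

**Lemma 2 (Sufficient Decrease and Subgradient Bound).** *For $k\ge1$,*

$$
\mathcal L(\mathcal P^{k-1})-\mathcal L(\mathcal P^k)\ge\delta_k^2/C,\qquad \operatorname{dist}(0,\partial\mathcal L(\mathcal P^k))\le C\delta_k .
$$

*Consequently $G_K\le C\Delta/K$ for either kind of compression.*

For pruning, call iteration $k$ a *regrowth* if $\operatorname{supp}Z^k\not\subseteq\operatorname{supp}Z^{k-1}$. A regrown weight has beaten every discarded one. Hence a short regrowth step certifies that little decrease remains.

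**Lemma 3 (Gap Bound).** *For pruning and $1\le k\le l$,*

$$
\mathcal L(\mathcal P^k)-\mathcal L(\mathcal P^l)\le
\begin{cases}
CD\,\delta_k&\text{if }\operatorname{supp}Z^l\subseteq\operatorname{supp}Z^k,\\
C\sqrt\beta\,D\,\delta_k&\text{if $k$ is a regrowth.}
\end{cases}
$$

**Theorem 4 (Improved Rate for Pruning).** *For the one-layer problem (1) with pruning, every run satisfies*

$$
G_K\le C\min\Big\{\frac\Delta K,\ \frac{\beta^{2/3}D^2}{K^{4/3}}\Big\}.
$$

*Without a constraint, $G_K\le CD^2/K^2$.*

In the two lower bounds, $\kappa,\gamma,\rho,\tau,\alpha$ are arbitrary fixed positive numbers.

**Theorem 5 (Lower Bound for Low Rank).** *Let $K\ge1$, $\varrho\ge1$ and $\lambda\in[0,1]$. There is a least-squares layer with $X=I$ and diagonal $Y$, and a balanced initial point, whose run under the rank bound $\varrho$ is normalized and has $G_K\ge1/(CK)$.*

**Theorem 6 (Lower Bound for Pruning).** *Let $K\ge1$ and $\beta\ge6$. There are a least-squares layer with one output, a balanced initial point and a number $\lambda_0>0$ with the following property. For every $\lambda\in[0,\lambda_0]$ and every way of breaking ties, the run has $\|Z^k\|_0=\beta$ for all $k$, $\mathcal L(\mathcal P^0)\le1$, $D\le1$, and*

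$$
G_K\ge\frac1C\min\Big\{\frac1K,\ \frac{\beta^{2/3}}{K^{4/3}}\Big\}.
$$

*If $K\ge\beta^2$, then also $\|\mathcal P^k\|\le1$ for all $k$.*

The results for one layer are collected below. For pruning, the rate $1/K$ is sharp until $K$ reaches order $\beta^2$ and improves afterwards.

| Compression | Worst-case $G_K$ over normalized runs |
|---|---|
| None | $O(K^{-2})$ |
| Pruning, $\beta\ge6$ | $\Theta(\min\{K^{-1},\beta^{2/3}K^{-4/3}\})$ |
| Low rank | $\Theta(K^{-1})$ |

**Remark.** The instances have to depend on $K$. A run to which the KŁ argument applies has $\sum_k\delta_k<\infty$, so $G_K=o(K^{-2})$ on that run. Theorems 5 and 6 show that this decay is not uniform over instances.

For IHT, define $G_K$, $\Delta$ and $D$ in the same way, with objective $f+\iota_{\{\|z\|_0\le\beta\}}$.

**Corollary 7 (Iterative Hard Thresholding).** *Fix $\eta\in(0,1)$ and let $\beta\ge6$. Consider normalized runs of $z^{k+1}=H_\beta(z^k-\eta\nabla f(z^k))$ on convex functions with $1$-Lipschitz gradient, in any dimension. The worst-case value of $G_K$ is $\Theta(\min\{K^{-1},\beta^{2/3}K^{-4/3}\})$, with constants depending only on $\eta$. Least-squares objectives attain this order. Equivalently, for small $\varepsilon$, reaching subgradient norm $\varepsilon$ takes $\Theta(\min\{\varepsilon^{-2},\sqrt\beta\,\varepsilon^{-3/2}\})$ iterations in the worst case.*

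## 4 Examples

For a least-squares layer, multiplying $Y$ and $\mathcal P^0$ by a positive number multiplies all iterates and subgradients by that number. We therefore use convenient units and normalize at the end.

### 4.1 Example for Low-Rank Approximation

Take $\varrho=1$, $\sigma=1$ and $M=\lceil\sqrt K\rceil+1$. Put $a_*=(1-\eta_0)(\tau+\alpha)/(\tau+\alpha+1)\in(0,1)$. With coordinates $j=0,\dots,M$, let

$$
X=I,\qquad Y=\operatorname{diag}(y_j),\quad y_j=1+\frac{a_*j}{2M},\qquad Z^0=u_0u_0^\top,\tag{3}
$$

where $u_0$ is the unit vector proportional to $(e^{-j^2})_j$.

The singular vector of $Z^k$ is a bump that travels toward $j=M$. It needs order $M^2$ iterations to arrive. Log-convexity prevents it from concentrating on a single coordinate along the way, so the subgradient norm stays at least of order $1/M$.

### 4.2 Example for Weight Pruning

We fix a small constant $h$ and then a large constant $\omega$. For an integer $q\ge1$ with $3q+3\le\beta$ and an even integer $J\ge2$, put

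$$
m=\omega^2J,\qquad \theta=\frac1{\omega\sqrt q},\qquad \Lambda=\frac m\theta .
$$

**Weights.** A *cell* consists of three weights $a,b,c$, and its *mass* is $\xi=3a+4b$. The weight vector $z$ contains:

- $q$ *chains*, where chain $i$ has cells $(i,0),\dots,(i,J)$;
- one *terminal cell*, indexed by $*$;
- a vector $w\in\mathbb R^q$;
- $\beta-3q-3$ *fillers*.

Let $e_1,\dots,e_q$ be an orthonormal basis of $\mathbb R^q$ with entries of modulus at most $\sqrt{2/q}$, such as the discrete cosine basis. Let every entry of $w^0$ be $4\Lambda/\sqrt q$. The *flywheel* of chain $i$ is $x_i=\theta\langle e_i,w-w^0\rangle$.

**Objective.** Each cell receives a signal $\mu$, defined by

$$
\mu_{i,0}=0,\qquad
\mu_{i,1}=\frac1m\Big(\xi_{i,0}-\sum_{t<J}\xi_{i-1,t}\Big),\qquad
\mu_{i,t}=\frac{\xi_{i,t-1}}m\ \ (t\ge2),\qquad
\mu_*=1-\frac1m\sum_{t<J}\xi_{q,t},
$$

where $\xi_{0,t}=0$. Each cell has two residuals $\phi,\psi$, and each chain has two residuals $S_i,T_i$:

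$$
\phi=4a-3b+c-\mu,\qquad\psi=\mu-c,\qquad
S_i=\sum_t\xi_{i,t}-m,\qquad T_i=\sum_{t\text{ odd}}\xi_{i,t}-x_i .
$$

The objective is

$$
\begin{aligned}
f(z)={}&\frac12\sum_{\text{cells}}(\phi^2+\psi^2)+\frac1{2m}\Big[\sum_i(S_i^2+T_i^2)+(\xi_*-\omega)^2\Big]\\
&+\frac12\Big(\Lambda-\frac\omega{m\Lambda}\sum_{i,t}t\,\xi_{i,t}\Big)^2+\frac12\sum_{\text{fillers}}(z_j-1)^2 .
\end{aligned}\tag{4}
$$

**Initial point.** Set $w=w^0$ and all fillers to $1$. Each cell $(i,0)$ has mass $m$, with $4a=3b$ and $c=0$. Cell $(1,1)$ has mass $1/2$, with $4a=3b$ and $c=1$. All other weights are zero, so exactly $\beta$ weights are nonzero.

**Data.** Write $f(z)=\frac12\|A_0z-y\|^2$. Without the signals, the cell rows form a block diagonal matrix of norm at most $\sqrt{27}$. The fillers contribute an identity block. The signals and all remaining rows have spectral norm $O(1/\omega)$. Thus $\|A_0\|_{\rm op}\le10$ for large $\omega$.

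Choose $A_1$ with $A_1A_1^\top=100I-A_0A_0^\top$, and append $N'$ copies of $A_1/\sqrt{N'}$ to $A_0$. The resulting matrix $A$ satisfies $AA^\top=100I$. Its new *padding* columns are arbitrarily short when $N'$ is large, and their weights start at zero. From now on $f(z)=\frac12\|Az-y\|^2$. The layer is

$$
X=\frac{\sigma}{10}A^\top,\qquad Y=\frac\sigma{10}y^\top,\qquad Z=z^\top,
$$

with balanced initialization. We choose $\sigma$ so that $h=\chi\sigma^2/(100(\tau+\alpha))$, which is possible for every small $h$.

**The run.** The third term of (4) draws mass toward larger $t$. The mass of chain 1 moves one cell at a time from $t=0$ to $t=J$. Chain 2 then does the same, and so on. Each of these $qJ$ *transfers* involves a *source* cell $(i,t-1)$, a *target* cell $(i,t)$ and a *next* cell. The next cell is the target of the following transfer, or the terminal cell at the very end. The support within these three cells passes through four stages.

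| Stage | Source | Target | Next |
|---|---|---|---|
| 1 | $a,b$ | $a,b,c$ | none |
| 2 | $a,b$ | $a,b$ | $a$ |
| 3 | $b$ | $a,b$ | $a,c$ |
| 4 | none | $a,b$ | $a,b,c$ |

The rest of the support consists of $w$, the fillers, and one pair $(a,b)$ in each other chain. That pair is at $t=0$ in a waiting chain and at $t=J$ in a finished one.

A transfer is slow because the residual $T_i$ forces $w$ to travel a distance of about $\Lambda$. The flywheel moves back and forth, so this travel does not accumulate in the diameter.

The weight $c$ solves a separate difficulty. The last weight needed to open a nearly flat direction has almost no gradient when the other weights are at rest, so thresholding would not select it. The entry of $c$ briefly disturbs the next cell, and $b$ is selected during that disturbance.

## 5 Conclusion

For one layer with a convex loss, the $O(1/K)$ rate of NN-BCD is sharp over normalized runs under a rank constraint. Under pruning to $\beta\ge6$ weights, the sharp rate is $\min\{K^{-1},\beta^{2/3}K^{-4/3}\}$, for NN-BCD and for fixed-step IHT alike.

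The improved upper bound uses convexity, and we do not prove it for networks with hidden layers. The lower bounds concern these specific algorithms and chosen initial points; we have not optimized their constants. The low-rank example has bounded weights, diameter and decrease, but $\|Y\|$ and $\|V^k\|$ grow with $K$. The sharp rates with hidden layers, with random initialization, and for low rank with bounded $\|Y\|$ remain open.

---

## Appendix

- Appendix A: Proof of Lemma 1.
- Appendix B: Proofs of Lemmas 2 and 3.
- Appendix C: Proof of Theorem 4.
- Appendix D: Proof of Theorem 5.
- Appendix E: Proof of Theorem 6.
- Appendix F: Proof of Corollary 7.

## A Proof of Lemma 1

Let $g_V,g_U,g_W$ be the partial gradients of $\mathcal L$ at a point, and put $\Gamma=\rho(WX-U)$. Then

$$
V-Y=\frac{\Gamma+g_U+g_V}\kappa,\qquad U-V=\frac{\Gamma+g_U}\gamma,\qquad WX-U=\frac\Gamma\rho,\qquad Z-W=\frac{\Gamma X^\top-g_W}\tau.\tag{5}
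$$

Multiply the last identity by $X$ and add all four. This gives $\|\chi(ZX-Y)-\Gamma\|\le C\|(g_V,g_U,g_W)\|$. The $Z$-component of any subgradient has tangential part $\Pi(\tau(Z-W)+\lambda Z)$, so (c) follows. Setting $g_V=g_U=g_W=0$ gives $\Gamma=\chi(ZX-Y)$. This yields the formula for the minimum and the bound on $\|\mathcal P^0\|$ in (b).

For (a), write $\bar V=V-Y$, $\bar U=U-Y$ and $\bar W=WX-Y$. The first three updates are

$$
\bar V^{k+1}=\frac{\gamma\bar U^k+\alpha\bar V^k}{\kappa+\gamma+\alpha},\qquad
\bar U^{k+1}=\frac{\gamma\bar V^{k+1}+\rho\bar W^k}{\gamma+\rho},\qquad
W^{k+1}=Z^k-\frac{\rho\,(R^k-\bar U^{k+1})X^\top}{\tau+\rho\sigma^2}.\tag{6}
$$

In particular, $\bar W^{k+1}=(\tau R^k+\rho\sigma^2\bar U^{k+1})/(\tau+\rho\sigma^2)$. Hence the triple $E^k=(\bar V^k,\bar U^k,\bar W^k)$ obeys $E^{k+1}=BE^k+eR^k$, with $e=(0,0,\tau/(\tau+\rho\sigma^2))^\top$. The $3\times3$ matrix $B$ is nonnegative, with row sums at most

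$$
\vartheta=1-\frac{\gamma\kappa}{(\gamma+\rho)(\kappa+\gamma+\alpha)}.
$$

Balance gives $E^0=BE^0+eR^0$, and therefore $E^{k+1}=\sum_{j\ge0}B^je\,R^{k-j}$. Put $p_j=(B^je)_2$, so that $p_0=0$ and $0\le p_j\le\vartheta^j$.

The last update projects $(\tau W^{k+1}+\alpha Z^k)/(\tau+\alpha+\lambda)$ onto $\mathcal C$, which gives (2). Comparing the fixed point of the recursion with (5) gives $\sum_jp_j=\chi(1/\kappa+1/\gamma)$. This is the identity in (a). Finally, the series for $E^k$ and (6) give the bound on $D$. ∎

## B Proofs of Lemmas 2 and 3

**Lemma 2.** The four updates decrease $\mathcal L$ by at least $\frac\alpha2$, $\frac{\gamma+\rho}2$, $\frac\tau2$ and $\frac\alpha2$ times their squared lengths. Their optimality conditions show that

$$
g^k=-\Big(\alpha(V^k-V^{k-1})+\gamma(U^k-U^{k-1}),\ \rho(W^k-W^{k-1})X,\ \tau(Z^k-Z^{k-1}),\ \alpha(Z^k-Z^{k-1})\Big)
$$

belongs to $\partial\mathcal L(\mathcal P^k)$. Clearly $\|g^k\|\le C\delta_k$. Summing the decreases gives $G_K\le C\Delta/K$. ∎

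**Lemma 3.** Let $\hat Z$ minimize the $Z$-subproblem of iteration $k$ without the constraint. This subproblem is separable. Changing entry $j$ from $0$ to $\hat Z_j$ lowers its objective by $\frac12(\tau+\alpha+\lambda)\hat Z_j^2$. Thus $Z^k=H_\beta(\hat Z)$.

Let $\mathcal L_{\rm c}$ be the convex function obtained by deleting $\iota_{\mathcal C}$ from (1). Every subgradient of $\|\cdot\|_1$ at $\hat Z$ is also one at $Z^k$. The optimality condition for $\hat Z$ therefore gives

$$
g^k-\big(0,0,0,(\tau+\alpha+\lambda)(\hat Z-Z^k)\big)\in\partial\mathcal L_{\rm c}(\mathcal P^k).
$$

By convexity,

$$
\mathcal L(\mathcal P^k)-\mathcal L(\mathcal P^l)\le CD\delta_k+(\tau+\alpha+\lambda)\langle\hat Z-Z^k,Z^l-Z^k\rangle-\frac\lambda2\|Z^l-Z^k\|^2.\tag{7}
$$

The matrix $\hat Z-Z^k$ vanishes on $\operatorname{supp}Z^k$. So only the indices in $I=\operatorname{supp}Z^l\setminus\operatorname{supp}Z^k$ contribute to the inner product. If $I$ is empty, we obtain the first bound.

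Now let $k$ be a regrowth, with $Z_j^{k-1}=0\ne Z_j^k$. Thresholding gives

$$
\|\hat Z-Z^k\|_\infty\le|Z^k_j|\le\delta_k .
$$

Since $|I|\le\beta$, the inner product is at most $\sqrt\beta D\delta_k$. This proves the second bound, with a constant proportional to $\tau+\alpha+\lambda$. ∎

The constant in this second bound, and hence in the $K^{-4/3}$ bound of Theorem 4, also depends on an upper bound for the weight decay $\lambda$. This is the one exception to the convention of Section 2.1. The constant is uniform over $\lambda\in[0,1]$, a range that contains both examples.

## C Proof of Theorem 4

We use the following fact twice. If $e_j\ge0$ and $a>0$, then

$$
e_1\le a\quad\text{and}\quad e_{j-1}-e_j\ge e_j^2/a\ \ (j\ge2)\qquad\Longrightarrow\qquad e_j\le2a/j.\tag{8}
$$

Indeed, if $e_j>0$, then $1/e_{j-1}\le1/e_j-1/(a+e_j)\le1/e_j-1/(2a)$.

Let $\varepsilon=\min_{k\le K}\delta_k$, so that $G_K\le C\varepsilon^2$. We may assume $0<\varepsilon\le D<\infty$. Divide $\{1,\dots,K\}$ into blocks, starting a new block at each regrowth.

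**Each block is short.** Consider a block $\{k_0+1,\dots,k_0+\ell\}$, and put $e_j=\mathcal L(\mathcal P^{k_0+j})-\mathcal L(\mathcal P^{k_0+\ell})$. Supports can only shrink within the block. Lemma 3 gives $e_j\le CD\delta_{k_0+j}\le CD^2$, and Lemma 2 then gives $e_{j-1}-e_j\ge e_j^2/(CD^2)$. By (8) and Lemma 2,

$$
(\ell-j)\varepsilon^2/C\le e_j\le CD^2/j .
$$

Taking $j=\lceil\ell/2\rceil$ yields $\ell\le CD/\varepsilon$. Without a constraint, $\hat Z=Z^k$ in (7). The argument then applies to the whole run and gives $G_K\le CD^2/K^2$.

**Regrowths reduce the remaining gap.** Let $k_1<k_2<\cdots$ be the regrowths up to time $K$, and put $E_j=\mathcal L(\mathcal P^{k_j})-\mathcal L(\mathcal P^K)$. Lemmas 2 and 3 give $E_1\le C\beta D^2$ and

$$
E_{j-1}-E_j\ge\delta_{k_j}^2/C\ge E_j^2/(C\beta D^2).
$$

Hence $E_j\le C\beta D^2/j$ by (8), and so $K-k_j\le C\beta D^2/(j\varepsilon^2)$.

Combining the two estimates, for every $j\ge1$ we have

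$$
K\le\frac{CjD}\varepsilon+\frac{C\beta D^2}{j\varepsilon^2}.
$$

If there are fewer than $j$ regrowths, the first term alone suffices. The choice $j=\lceil\sqrt{\beta D/\varepsilon}\rceil$ gives $K\le C\sqrt\beta\,(D/\varepsilon)^{3/2}$. Thus $\varepsilon^2\le C\beta^{2/3}D^2K^{-4/3}$. The other term of the minimum comes from Lemma 2. ∎

## D Proof of Theorem 5

First take $\varrho=1$ and the data (3). Put $\eta=\chi/(\tau+\alpha+\lambda)<1$. By Lemma 1, $Z^k$ is a best rank-one approximation of

$$
B_k=\sum_{l=0}^{k-1}a_{k,l}Z^l+\eta Y,\qquad a_{k,l}\ge0,\quad a_{k,k-1}\ge a_*,\quad\sum_la_{k,l}\le1-\eta .
$$

We claim that $Z^k=\zeta_ku_ku_k^\top$, where $\eta\le\zeta_k\le2$ and $u_k$ is a positive unit vector. We also claim that $\varphi_k(j)=e^{j^2}u_k(j)$ is log-convex in $j$, with

$$
1\le\varphi_k(j+1)/\varphi_k(j)\le(1+1/M)^k.\tag{9}
$$

These claims hold for $k=0$. Assume them for all $l<k$. Then $B_k$ is positive semidefinite and has positive entries. By the Perron–Frobenius theorem, its best rank-one approximation is unique and has the stated form. Its top eigenvalue satisfies

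$$
\eta(1+a_*)\le u_{k-1}^\top B_ku_{k-1}\le\zeta_k\le2 .
$$

In particular, $\zeta_k-\eta y_j\ge\eta a_*/2$ for all $j$. The eigenvector equation reads

$$
\varphi_k(j)=\frac1{\zeta_k-\eta y_j}\sum_{l<k}a_{k,l}\zeta_l\langle u_l,u_k\rangle\,\varphi_l(j).
$$

The first factor is log-convex in $j$, and its consecutive ratios lie in $[1,1+1/M]$. Nonnegative combinations and products preserve log-convexity. This proves the claims.

Let $k\le K\le M^2$. By (9), $u_k(M)/u_k(M-1)\le e^{M-(2M-1)}<1$. So the largest entry of $u_k$ has an index $j<M$. If $j=0$, then $u_k(1)\ge e^{-1}u_k(0)$. If $j>0$, log-convexity gives $u_k(j-1)u_k(j+1)\ge e^{-2}u_k(j)^2$. In both cases a neighboring entry is at least $e^{-1}$ times the largest one.

The probability distribution $(u_k(j)^2)_j$ therefore has no atom larger than $1/(1+e^{-2})$. At most one integer lies at distance less than $1/2$ from its mean, so its variance is at least $1/(4(1+e^2))$. Consequently $v_k=(I-u_ku_k^\top)Yu_k$ satisfies

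$$
\|v_k\|^2=\Big(\frac{a_*}{2M}\Big)^2\operatorname{Var}(j)\ge\frac1{CK}.
$$

The matrix $v_ku_k^\top$ is tangent to $\mathcal C$ at $Z^k$. Its inner product with $\chi(Z^k-Y)+\lambda Z^k$ is $-\chi\|v_k\|^2$. Lemma 1(c) gives $G_K\ge1/(CK)$.

Since $\|Z^k\|\le2$ and $|\langle Z^k,Y\rangle|\le4$, Lemma 1(b) gives $D\le C$ and $\Delta\le C$. Rescaling by a constant normalizes the run.

For $\varrho>1$, append the diagonal block $3I_{\varrho-1}$ to $Z^0$ and the block $3(1+\lambda/\chi)I_{\varrho-1}$ to $Y$. The corresponding block of (2) remains $3I_{\varrho-1}$. It survives the projection because $\zeta_k\le2$. The rest of the run and all estimates are unchanged. ∎

## E Proof of Theorem 6

Put $\pi_0=(1-\sum_jp_j)^{-1}$ and $\pi_j=-\pi_0p_j$ for $j\ge1$. Then $\sum_j\pi_j=1$ and $|\pi_j|\le C\vartheta^j$, uniformly in $\sigma$. For any quantity along the run, a tilde denotes its filtered value, as in $\tilde\phi^k=\sum_j\pi_j\phi^{k-j}$. By Lemma 1, the example of Section 4.2 obeys

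$$
z^{k+1}=H_\beta(\hat z^{k+1}),\qquad
\hat z^{k+1}=\frac{\tau+\alpha}{\tau+\alpha+\lambda}\Big(z^k-h\sum_{j\ge0}\pi_j\nabla f(z^{k-j})\Big).\tag{10}
$$

We call the entries of $\hat z^{k+1}$ *candidates*. A candidate is *inside* if its index lies in the support of $z^k$, and *outside* otherwise. A cell *holds* those of its weights that are in the support. We write $\mathrm dx=x^{k+1}-x^k$ for the increment of a quantity $x$.

Constants in $O(\cdot)$ depend only on the hyperparameters. In particular, they do not depend on $h,\omega,q,J$ or time. The symbol $o(1)$ denotes a quantity that tends to zero as $\omega\to\infty$ with $h$ fixed, uniformly in $q,J$ and time. Since $\omega$ is chosen after $h$, such a quantity can be made smaller than $h^2$.

### E.1 Recursions with Fading Memory

**Lemma 8.** *Let $M$ be symmetric with spectrum in $[1/2,27]$. Suppose that $\|x^k\|\le B$ for $k\le0$, and that*

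$$
x^{k+1}=x^k-hM\tilde x^k+\epsilon^k,\qquad\|\epsilon^k\|\le\epsilon\qquad(0\le k<k_1).
$$

*If $h$ is sufficiently small, then for $0\le k\le k_1$,*

$$
\|x^k-e^{-khM}x^0\|=O\big(hBe^{-kh/8}+\epsilon/h\big).
$$

*Proof.* Let $y^k=\sum_{j\ge0}\big(\sum_{l>j}\pi_l\big)x^{k-1-j}$. Then $y^{k+1}-y^k=x^k-\tilde x^k$. Hence $\bar x^k=x^k-hMy^k$ satisfies

$$
\bar x^{k+1}=(I-hM)\bar x^k-h^2M^2y^k+\epsilon^k .
$$

Put $B_k=Be^{-kh/8}+\epsilon/h$, and assume inductively that $\|x^j\|\le4B_j$ for $0\le j<k$. The geometric decay of $\pi_j$ gives $\|y^j\|=O(B_j)$ for $0\le j\le k$. Since $\|I-hM\|_{\rm op}\le1-h/2$, summing the recursion gives

$$
\|x^k-(I-hM)^kx^0\|\le O(h)B_k+2\epsilon/h .
$$

For small $h$ this implies $\|x^k\|\le4B_k$ and closes the induction. Finally, $\|(I-hM)^k-e^{-khM}\|_{\rm op}=O(he^{-kh/8})$. ∎

### E.2 One-Step Formulas

We prove by induction on time that the support follows the schedule of Section 4.2 and that the following bounds hold.

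- **(B1)** Every cell has $|\phi|,|\psi|\le2$, and every filler lies in $[1/2,2]$.
- **(B2)** Every mass changes by at most $1/4$ per step. A cell that does not hold both $a$ and $b$ has $|\xi|\le1$.
- **(B3)** $|S_i|,|T_i|,|\xi_*|\le4\omega J$, $\ \sum_t|\xi_{i,t}|\le2m$, and $\sum_i|x_i|\le2m$.

They hold at time $0$. Assuming them up to time $k$, we derive formulas valid for all steps up to time $k+1$. Sections E.3 and E.4 use only these formulas and give stronger bounds, which closes the induction.

Under (B1)–(B3), the residual vector and $z^k$ are bounded independently of $N'$ and $\lambda$. Choose $N'$ so that every padding candidate has modulus at most $1/\omega$. Choose $\lambda_0\le1$ so that $\lambda_0\|z^0\|^2\le1$ and the prefactor in (10) changes $\hat z$ by at most $h\theta^4/m$ in norm. We omit this perturbation from the formulas, since every error term below absorbs it.

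Differentiating (4) gives, for each cell and each flywheel,

$$
\hat a=a+h(3\nu-4\tilde\phi),\qquad
\hat b=b+h(4\nu+3\tilde\phi),\qquad
\hat c=c+h(\tilde\psi-\tilde\phi),\qquad
\mathrm dx_i=\frac{h\theta^2}m\tilde T_i .\tag{11}
$$

Here $\nu$ collects the forces that act through the mass of the cell:

$$
m\nu_{i,t}=\omega t-S_i-\mathbf 1_{t\text{ odd}}T_i+O(1),\qquad m\nu_*=\omega-\xi_*+O(1).\tag{12}
$$

The $O(1)$ terms have three sources.

1. Each mass occurs in at most two signals, with coefficients $\pm1/m$. These contribute $O(1)$ by (B1).
2. A chain has at most three nonempty cells. So $S_i$, $T_i$ and $\xi_*$ change by at most $1$ per step, and they differ from their filtered values by $O(1)$.
3. The third term of (4) contributes $\omega t+O(\omega^2J^2q/\Lambda^2)=\omega t+O(1)$.

In particular $\nu=O(1/\omega)$. Also, every signal changes by $O(1/m)$ per step.

Suppose that the weights held by a cell do not change. By (11), its residuals satisfy Lemma 8 with $\epsilon=O(1/\omega)$ and the following matrices.

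| Weights held | Variable | $M$ |
|---|---|---|
| $a$ | $\phi$ | $16$ |
| $b$ | $\phi$ | $9$ |
| $a,b$ | $\phi$ | $25$ |
| $a,c$ | $(\phi,\psi)$ | $M_3=\begin{pmatrix}17&-1\\-1&1\end{pmatrix}$ |
| $a,b,c$ | $(\phi,\psi)$ | $M_4=\begin{pmatrix}26&-1\\-1&1\end{pmatrix}$ |

Let $\ell=\lceil\sqrt\omega\rceil$. Values older than $\ell/2$ steps have total weight $o(1)$ in the filter. By (B1) they may be moved into the error term of Lemma 8. Hence a cell that has held the same weights for $\ell$ steps is *settled*, in the following sense:

- $\phi$ and $\tilde\phi$ are $o(1)$ if the cell is nonempty, and $-\mu+o(1)$ if it is empty;
- $\psi$ and $\tilde\psi$ are $o(1)$ if the cell holds $c$, and $\mu+o(1)$ otherwise.

By the choice of $z^0$, every cell is also settled from time $0$ until its support first changes. We will use the identities

$$
25a=3\xi+4(\phi+\psi),\qquad25b=4\xi-3(\phi+\psi).\tag{13}
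$$

### E.3 Motion of the Masses

Consider the transfer from $(i,t-1)$ to $(i,t)$, while both cells hold $a$ and $b$. Write their masses as $\xi_{\rm src}$ and $\xi_{\rm tgt}$. Let $S^\circ,T^\circ$ be $S_i,T_i$ with all other masses omitted, which changes them by $O(1)$. Define

$$
u=\omega t-S^\circ-\mathbf 1_{t\text{ odd}}T^\circ,\qquad
v=\omega(t-1)-S^\circ-\mathbf 1_{t\text{ even}}T^\circ .
$$

Put $Q=x_i$ for odd $t$ and $Q=m-x_i$ for even $t$. The definitions give

$$
\begin{aligned}
t\text{ odd}:&\quad \xi_{\rm tgt}=Q+\omega-u+v,& \xi_{\rm src}+\xi_{\rm tgt}&=m+\omega(t-1)-v,\\
t\text{ even}:&\quad \xi_{\rm tgt}=Q+\omega(t+1)-2u+v,\quad& \xi_{\rm src}+\xi_{\rm tgt}&=m+\omega t-u.
\end{aligned}\tag{14}
$$

With $\bar h=25h/m$, equations (11) and (12) become

$$
\mathrm d\xi_{\rm tgt}=\bar h\,(u+O(1)),\qquad
\mathrm d\xi_{\rm src}=\bar h\,(v+O(1)),\qquad
\mathrm dQ=\frac{h\theta^2}m\,(\omega-u+v+O(1)).\tag{15}
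$$

We call the transfer *ready* if the support is that of Stage 1, all cells are settled, and

$$
\tfrac15\le\xi_{\rm tgt}\le1,\qquad u=\omega+O(1)\ \text{ or }\ u=2\omega+O(1),\qquad v=O(1).
$$

The first transfer is ready at time $0$. Count time from a moment at which a transfer is ready.

**The active chain.** As long as $u,v=O(\omega)$, we have $\mathrm dQ=O(\bar h)$, because $\theta^2\omega\le1$. Therefore

$$
\mathrm d\binom uv=-\bar h\Big[N\binom uv+O(1)\Big],\qquad
N=\begin{pmatrix}2&1\\1&1\end{pmatrix}\ (t\text{ odd}),\qquad
N=\begin{pmatrix}1&1\\1&2\end{pmatrix}\ (t\text{ even}).
$$

The spectrum of $N$ lies in $[1/3,3]$. Setting $(\bar u^k,\bar v^k)^\top=(I-\bar hN)^k(u^0,0)^\top$, we obtain

$$
(u^k,v^k)=(\bar u^k,\bar v^k)+O(1).\tag{16}
$$

In particular $u,v=O(\omega)$ persists. Since $\sum_k(|\bar u^k|+|\bar v^k|)=O(\omega/\bar h)$, equation (15) gives, for $k\le l$,

$$
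Q^l-Q^k=\frac{h\theta^2}m(l-k)(\omega+O(1))+O(1).\tag{17}
$$

Put $\zeta=\xi_{\rm src}/m$. Since $\omega J=o(m)$, equation (14) gives

$$
\zeta=1-Q/m+o(1),\qquad\xi_{\rm tgt}/m=1-\zeta+o(1).\tag{18}
$$

Thus $\zeta$ starts at $1+o(1)$ and decreases at a nearly constant speed, up to errors $o(1)$.

We next check that $\xi_{\rm tgt}\ge1/5$ throughout. By the spectral theorem, $\bar u^k\ge(1-3\bar h)^ku^0>0$. For $k\le1/(4\bar h)$ this gives $\bar u^k\ge u^0/4$, so $\xi_{\rm tgt}$ increases by (15). For larger $k$, equations (14), (16) and (17) give

$$
\xi_{\rm tgt}^k-\xi_{\rm tgt}^0=Q^k-Q^0+\bar h\sum_{j<k}\bar u^j+O(1)\ge\frac\omega{20}-O(1)>0 .
$$

By (17) and (18), reaching $\zeta\le1/2$ takes at least

$$
\frac{m^2}{3h\theta^2\omega}=\frac{\Lambda^2}{3h\omega}\tag{19}
$$

steps. From then on $u,v=O(1)$. The contribution of $(u^0,v^0)$ has decayed to $o(1)$ by that time, so these constants do not accumulate between transfers.

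**The other chains.** In a waiting or finished chain, the pair at $t\in\{0,J\}$ obeys $\mathrm d\xi=\bar h(m+\omega t-\xi+O(1))$. Hence $\xi=m+\omega t+O(1)$ persists.

If the odd cells of such a chain are empty, then $T_i=-x_i$ and $\mathrm dT_i=-(h\theta^2/m)\tilde T_i$. Apply Lemma 8 with step $h\theta^2/m$ and $M=1$. For a waiting chain it gives $x_i=O(\theta^3)$. For a chain that finished $k$ steps ago it gives

$$
|x_i|=O\big(\omega J\,e^{-kh\theta^2/(8m)}+\theta^3\big).
$$

By (19), the exponential factor shrinks by more than half during each later transfer. At most one waiting chain contains the next cell. In that chain $\mathrm dx_i=-(h\theta^2/m)(x_i+O(1))$, so $x_i=O(1)$.

Altogether $\sum_i|x_i|\le(1+o(1))m$. Each entry of $w$ is thus within $3\Lambda/\sqrt q$ of its initial value, and so it is at least $1$. By Lemma 8, the vector of fillers stays within $o(1)$ of its initial value.

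**The signals.** These estimates and the definition of $\mu$ give

$$
\mu_{\rm tgt}=\zeta+o(1),\qquad\mu_{\rm next}=1-\zeta+o(1),\qquad\mu=o(1)\text{ in every other cell}.\tag{20}
$$

Away from the three cells of the transfer, inside candidates are therefore at least $1/2$ and outside candidates are $o(1)$. It remains to examine those three cells.

### E.4 The Four Stages

**Stage 1.** All cells are settled. By (13) and $\xi_{\rm tgt}\ge1/5$, the target's candidates $a,b$ exceed $1/50$. The source's candidates $a,b$ equal $(3,4)\xi_{\rm src}/25+o(1)$. The target's candidate $c$ is $\zeta+o(1)$. By (11), the candidates of the next cell are

$$
h(1-\zeta)\,(4,-3,2)+o(1),
$$

and all other outside candidates are $o(1)$.

The quantity $\zeta$ changes by $o(1)$ per step and keeps falling by (17) and (18). So the support first changes when $\zeta=4h(1-\zeta)+o(1)$. Only one inside candidate is then below $1/50$. The change replaces the target's $c$ by the next cell's $a$, which enters with value $4h+O(h^2)$.

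**Stage 2.** Now $\zeta=O(h)$ and $\mu_{\rm next}=1+O(h)$. In the next cell, Lemma 8 gives $|\phi|\le1+O(h)$. The residuals of this cell change by $O(h)$ per step throughout its history, so $\tilde\phi=\phi+O(h)$ and $\tilde\psi=\psi+O(h)$. Its outside candidates thus have modulus at most $3h+O(h^2)$.

Its weight $a$ increases whenever $a\le1/8$, because then $\tilde\phi\le-1/2+O(h)$. It moves by $O(h)$ per step, so it stays above $4h-O(h^2)$.

The target was settled and has lost a weight of size $O(h)$. Lemma 8 with $B=O(h)$ shows that its residuals stay $O(h)$. Its candidate $c$ is therefore $O(h^2)$.

It follows that the support does not change while $\xi_{\rm src}\ge1$. The source mass starts above $3hm$ and changes by $o(1)$ per step, so this period lasts more than $2\ell$ steps. After it, all cells are settled and $\zeta=o(1)$. The next cell has $a=1/4+o(1)$, and its candidate $c$ equals $h+o(1)$. All other outside candidates are $o(1)$.

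The source mass continues to fall, by (14) and (17). The support therefore changes when the source has $a=h+o(1)$ and $b=4h/3+o(1)$. The next cell's $c$ then replaces the source's $a$.

**Stage 3.** Count steps $k$ from this change and put $s=kh$. By Lemma 8, the residuals of the next cell are within $O(h)$ of

$$
\binom{\Phi(s)}{\Psi(s)}=e^{-sM_3}\binom01,\qquad
\Phi(s)=\frac{e^{-(9-\sqrt{65})s}-e^{-(9+\sqrt{65})s}}{2\sqrt{65}} .
$$

On $[0,1]$ we have $0\le\Phi\le1/16$, $\Psi\ge e^{-1}$ and $\Phi+\Psi\le1$. Also $\Phi(1)>1/50$. Thus the weight $c$ of this cell increases from $h+o(1)$, and its weight $a=(\phi+\psi)/4$ stays in $[1/12,\,1/4+O(h)]$. Its outside candidate is

$$
\hat b_{\rm next}=3h\Phi(s)+O(h^2)<h/5 .
$$

The source was settled before it lost $a$, and it now starts from $\phi=-4h+o(1)$. Lemma 8 with $B=O(h)$ gives

$$
\hat b_{\rm src}=\tfrac43he^{-9s}+O(h^2)\ge e^{-9}h\qquad(0\le s\le1).
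$$

Every outside candidate other than $\hat b_{\rm next}$ is $O(h^2)$. Since $3\Phi(1)>\frac43e^{-9}$, the support changes at some $s\le1$. The only possible change is that the next cell's $b$ replaces the source's $b$. The next cell then has

$$
e^{-9}h\le b\le h/5,\qquad e^{-11}\le\phi\le1/15,\qquad\psi\ge1/3,\qquad1/4\le\xi\le4/5 .
$$

**Stage 4.** This stage lasts $\ell$ steps, during which the mass of the next cell changes by $O(\ell/\omega)=o(1)$. By Lemma 8, its residuals stay within $O(h)$ of the solution of

$$
\Phi'=-26\Phi+\Psi,\qquad\Psi'=\Phi-\Psi
$$

with the initial values just found. This solution stays positive, and $(\Psi-\Phi)'=-2(\Psi-\Phi)+25\Phi$. Hence

$$
\Phi(s)\ge e^{-11-26s},\qquad\Psi(s)-\Phi(s)\ge\tfrac14e^{-2s}.
$$

Take $h$ small compared with these lower bounds at $s=1$. By (11), the weights $b$ and $c$ then increase while $s\le1$.

Both $\Phi+\Psi$ and $\Psi$ are decreasing, and each has dropped by an absolute positive constant by time $s=1$. By (13) and $c=\mu-\psi$, the weights $b$ and $c$ therefore stay above their initial values for $s\ge1$ as well. Equation (13) also gives $a\ge3/100-O(h)$.

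The source is now empty and its recent residuals are $O(h)$. All outside candidates are thus $O(h^2)$, which is less than $e^{-9}h$. The support does not change during this stage.

**Passing to the next transfer.** At the end of Stage 4, all cells are settled and the next cell has mass in $[1/5,1]$. Stages 3 and 4 take at most $1/h+\ell+1$ steps. During them every mass and flywheel changes by $O(1)$, so (20) remains valid.

At the end of Stage 2 we had $u,v=O(1)$. If $t<J$, the new source has the force of the old target, so the new $v$ is $O(1)$. The new target has the parity of the old source and an index larger by two, so the new $u$ is $2\omega+O(1)$. If $t=J$ and $i<q$, the following chain has $S_{i+1},T_{i+1}=O(1)$, so the new values are $u=\omega+O(1)$ and $v=O(1)$. In both cases the next transfer is ready.

After the last transfer, the terminal cell holds all three weights, and $\mathrm d\xi_*=\bar h(\omega-\xi_*+O(1))$. Its mass stays in $[1/5,\omega+O(1)]$ and its weight $c$ stays at $1+o(1)$. All outside candidates are $o(1)$, so the support never changes again.

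The estimates above give $|\phi|,|\psi|\le1+O(h)$, mass increments $O(h)$, and $|S_i|,|T_i|\le3\omega J$. Cells lacking $a$ or $b$ have mass at most $4/5$, and each chain has total mass $(1+o(1))m$. With the bounds on the flywheels and fillers, this verifies (B1)–(B3) and completes the induction.

### E.5 Subgradients and Normalization

Formula (12) holds equally for the unfiltered gradient. Consider Stages 1 and 2. Take the unit direction $(3,4)/5$ in the target pair, the same direction in the source pair, and the direction $e_i$ in $w$. All three lie within the support. The derivatives of $f$ along them have moduli

$$
\frac5m|u+O(1)|,\qquad\frac5m|v+O(1)|,\qquad\frac\theta m|\omega-u+v+O(1)| .
$$

At least one of these is at least $\theta\omega/(4m)=\omega/(4\Lambda)$. In Stages 3 and 4 we have $|T_i|=\omega+O(1)$, so the direction $e_i$ gives the same bound.

Now regard $h$, $\sigma$ and $\omega$ as fixed constants. By Lemma 1(c), after decreasing $\lambda_0$ if necessary,

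$$
\operatorname{dist}(0,\partial\mathcal L(\mathcal P^k))\ge\frac1{C\Lambda}
$$

throughout all $qJ$ transfers. By (19), they take at least $qJ\Lambda^2/(3h\omega)>q^2J^3$ iterations.

The part of $z^k$ outside the fillers has norm $O(\sqrt q\,m+\Lambda)=O(\Lambda)$ for all $k$. Also $f(z^0)\le\Lambda^2$. Lemma 1(b) gives $D\le C\Lambda$ and $\mathcal L(\mathcal P^0)\le C\Lambda^2$. If there are at most two fillers, then $\|y\|\le\|Az^0\|+\sqrt{2f(z^0)}\le C\Lambda$, and hence $\|\mathcal P^k\|\le C\Lambda$ for all $k$.

Divide $Y$ and $\mathcal P^0$ by $C\Lambda$. The rescaled run satisfies the normalizations in the theorem. Since $\Lambda=\omega^3J\sqrt q$, it has

$$
G_K\ge\frac1{C\Lambda^4}\ge\frac1{Cq^2J^4}\qquad\text{whenever }K\le q^2J^3 .
$$

Finally choose

$$
q=\min\{\lfloor\beta/3\rfloor-1,\ \lceil\sqrt K\rceil\},\qquad J=2\big\lceil(K/q^2)^{1/3}\big\rceil .
$$

Then $K\le q^2J^3$. Since $K/q^2\ge1/4$, we also have $J\le4(K/q^2)^{1/3}$. Therefore $G_K\ge q^{2/3}/(CK^{4/3})$, and the claimed bound follows from $q\ge\min\{\beta/8,\sqrt K\}$. If $K\ge\beta^2$, then $q=\lfloor\beta/3\rfloor-1$ and there are at most two fillers. ∎

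## F Proof of Corollary 7

Here constants depend on $\eta$. Put $\hat z=z^{k-1}-\eta\nabla f(z^{k-1})$. Since $z^k$ is a projection of $\hat z$ and $z^{k-1}$ is feasible, smoothness gives

$$
f(z^{k-1})-f(z^k)\ge\tfrac12(\eta^{-1}-1)\delta_k^2 .
$$

The vector

$$
g^k=\nabla f(z^k)+\frac{\hat z-z^k}\eta=\nabla f(z^k)-\nabla f(z^{k-1})-\frac{z^k-z^{k-1}}\eta
$$

is a subgradient of the constrained objective, and $\|g^k\|\le C\delta_k$. This is Lemma 2. Convexity gives

$$
f(z^k)-f(z^l)\le CD\delta_k+\eta^{-1}\langle\hat z-z^k,z^l-z^k\rangle,
$$

which takes the place of (7). Lemma 3 and Appendix C now give the upper bound.

For the lower bound, run IHT on $h/\eta$ times the function (4). Its gradient is $1$-Lipschitz when $100h\le\eta$. The iteration is (10) with $\lambda=0$, $\pi_0=1$ and $\pi_j=0$ for $j\ge1$. At a point with exactly $\beta$ nonzero entries, the distance from $0$ to the subdifferential is the norm of the gradient restricted to the support. Appendix E therefore applies, with no need for Lemma 1. ∎
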